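\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{sp}}

\title{A Sharp Gain Threshold for Rank-One Corrected Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how strongly the slow constant mode of Q-learning can be
corrected when state-action pairs are updated at unequal rates. The correction
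subtracts $\eta$ times a reference value from each temporal-difference error, as
in reward centering, differential Q-learning, and relative value iteration
Q-learning. Let $\kappa$ bound the ratio of the sampling probabilities, and let
$\tau\le1$ bound the Dobrushin coefficient of the transition kernel. We prove that
the mean update is a contraction, and that the sampled recursion converges almost
surely, whenever $0<\eta<(1-\gamma)+2(1-\gamma\tau)/(\kappa-1)$. The result covers
control, history-dependent sampling, and the average-reward case, and it uses no
visit counts. The threshold is sharp as $\gamma\tau\to1$. For $\tau<1$, it gives a
rate in all directions that does not deteriorate with the horizon. Without a
mixing assumption, the largest safe speed-up of the constant mode tends to
$2\kappa/(\kappa-1)$. We also show that the recently proposed heavy-ball corrected
Q-learning can diverge for every choice of its hyperparameters, already when
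$\kappa=1+O(\sqrt{1-\gamma})$.
\end{abstract}

\section{Introduction}

Q-learning~\cite{watkins} becomes slow when the discount factor $\gamma$
approaches one. One cause is present even in the simplest problems: an error that
is constant across state-action pairs decays at a rate proportional to $1-\gamma$.
Many algorithms in reinforcement learning (RL) therefore add a scalar feedback that
acts on this direction~\cite{abb,wan,devraj,naik}. If all pairs are updated at the
same rate, the all-ones vector is an eigenvector of the mean dynamics, and the
feedback moves only its eigenvalue. If the rates differ, this argument fails.

Lee~\cite{lee} addressed this difficulty with a residual weighting that restores
the common eigenvector, and proved that heavy-ball momentum accelerates the
resulting recursion. That proof assumes that the remaining directions are stable
and decay faster than the constant one. It leaves open whether a rank-one
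correction can damage those directions, and how much acceleration is available if
it must not.

This paper answers both questions. We study Q-learning in which $\eta$ times a
reference value is subtracted from each temporal-difference (TD) error. Suppose
that the sampling probabilities differ by a factor of at most $\kappa$, and that
any two rows of the transition matrix are within total variation distance $\tau$.
The choice $\tau=1$ is valid for every model. The critical gain is
\begin{equation}\label{eq:threshold}
  \eta^\star:=(1-\gamma)+\frac{2(1-\gamma\tau)}{\kappa-1}.
\end{equation}
Below $\eta^\star$, one explicit norm contracts under all greedy policies and all
admissible sampling distributions, and the stochastic algorithm converges
(Theorems~\ref{thm:contraction} and~\ref{thm:stochastic}). Above $\eta^\star$, by
a relative margin that vanishes as $\gamma\tau\to1$, the stochastic algorithm can
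diverge (Theorem~\ref{thm:sharp}). For $\tau<1$, a suitable gain gives a rate that
stays positive as $\gamma\to1$, with no spectral assumption. A sufficiently small
gain does the same in every unichain model (Theorem~\ref{thm:unichain}).

The matching counterexample uses a sampling distribution that varies in time. For
a fixed distribution, $\eta^\star$ is still the sharp threshold for the joint
spectral radius (JSR), and for $\tau=1$ the mean recursion itself diverges within a
factor $\pi/2$ of it. The weighting of~\cite{lee} corresponds to infinite gain. It
can diverge under almost uniform sampling, and no step-size or momentum repairs it
(Theorem~\ref{thm:fixed}).

The analysis represents the error as a switched linear system (SLS) and follows
only an interval that contains all of its coordinates. The correction pulls the
center of the interval toward zero. Because some coordinates respond faster than
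others, it also widens the interval. The threshold is the gain at which this
widening can cancel the contraction of the Bellman operator.

\section{Related work}

Rank-one corrections of value iteration are classical~\cite{bertsekas}. Their
model-free counterparts include relative value iteration (RVI)
Q-learning~\cite{abb} and differential Q-learning~\cite{wan} for average reward,
and relative Q-learning~\cite{devraj} and reward centering~\cite{naik} for
discounted reward. The asynchronous convergence proofs in these works use
\emph{local clocks}: step-sizes are indexed by visit counts so that all coordinates
asymptotically move at the same rate. In our notation, this is the limit
$\kappa\to1$, where $\eta^\star$ is infinite. An implementation with one common
step-size does not have this property.

The closest results without local clocks concern average-reward policy evaluation.
Blaser, Wang, and Zhang~\cite{blaser} proved convergence of on-policy differential
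TD learning and gave sufficient conditions for the off-policy case. Antrobius and
Zhang~\cite{antrobius} showed by an example that it can diverge. The underlying
question about rank-one perturbations of $M$-matrices was studied
in~\cite{bierkens}. Thus, the possibility of divergence is known. To the best of
our knowledge, the threshold~\eqref{eq:threshold}, the convergence results for
control, and divergence under arbitrarily small imbalance are new.

The SLS description of Q-learning is taken from~\cite{leeswitch}, and its
projection modulo constants is used in~\cite{lee,leespectral}. To pass from a
contraction to a stochastic bound, we use the norm smoothing of Chen et
al.~\cite{chen}. The unichain result uses the classical idea of scrambling
products~\cite{seneta}.

\section{Preliminaries}

\subsection{Notation}

The all-ones vector is $\one$, and $e_i$ is the $i$th coordinate vector. For
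$x\in\R^n$, we write $\spn(x):=(\max_ix_i-\min_ix_i)/2$. This is a seminorm that
vanishes exactly on multiples of $\one$.

\subsection{Switched linear systems}

An SLS is a recursion $x_{k+1}=A_kx_k$ whose matrices belong to a bounded family
$\mathcal A$. Its JSR is
$\rho(\mathcal A):=\lim_{k}\sup_{A_1,\ldots,A_k\in\mathcal A}\|A_k\cdots A_1\|^{1/k}$.
It equals the infimum of $\sup_{A\in\mathcal A}\|A\|$ over all induced
norms~\cite{jungers}.

\subsection{Markov decision processes and sampling}

Consider a finite Markov decision process (MDP) with $n$ state-action pairs,
rewards $r(s,a,s')$, expected reward vector $R\in\R^n$, and discount factor
$\gamma\in(0,1]$. The transition matrix $P$ has one row for each pair and one column
for each state. Let $V_Q(s):=\max_aQ(s,a)$ and $F(Q):=R+\gamma PV_Q$. For
$\gamma<1$, the fixed point of $F$ is $Q^\star$. For a stochastic policy $\mu$, the
matrix $\Pi^\mu$ is defined by $(\Pi^\mu Q)(s)=\sum_a\mu(a\mid s)Q(s,a)$.

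The Dobrushin coefficient of $P$ is the largest total variation distance between
two of its rows. We let $\tau\in[0,1]$ be any upper bound on it, so that
$\spn(Py)\le\tau\spn(y)$ for all $y$.

\begin{assumption}\label{ass:sampling}
Given the past, the pair $i_k=(s_k,a_k)$ has a distribution $d_k$ with
$0<d_{\min}\le d_k(i)\le d_{\max}$ for all $i$, where $d_{\min}<d_{\max}$ are
constants. Given the past and $i_k$, the next state $s_k'$ has distribution
$P(\cdot\mid s_k,a_k)$.
\end{assumption}

The distribution $d_k$ may depend on the whole history. We use the abbreviations
\[
  \kappa:=\frac{d_{\max}}{d_{\min}},\qquad
  \bar d:=\frac{d_{\max}+d_{\min}}2,\qquad
  \eps:=\frac{\kappa-1}{\kappa+1},\qquad
  \omega:=1-\gamma\tau .
\]
In particular, $d_{\min}=\bar d(1-\eps)$ and $d_{\max}=\bar d(1+\eps)$.

\section{Centered Q-learning}

A \emph{reference function} is a map $f:\R^n\to\R$ that is nondecreasing in each
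coordinate and satisfies $f(0)=0$ and $f(Q+c\one)=f(Q)+c$. Examples are the mean
$\one^\top Q/n$, a fixed coordinate, and the maximum.
Algorithm~\ref{alg:centered} states the recursion studied here.

\begin{algorithm}[H]
\caption{Centered Q-learning}\label{alg:centered}
\begin{algorithmic}
\Require $Q_0\in\R^n$, deterministic step-sizes $\alpha_k>0$, gain $\eta>0$, reference function $f$
\For{$k=0,1,2,\ldots$}
  \State Draw $i_k=(s_k,a_k)$ and $s_k'$ as in Assumption~\ref{ass:sampling}
  \State $\Delta_k\gets r(s_k,a_k,s_k')+\gamma V_{Q_k}(s_k')-Q_k(s_k,a_k)$
  \State $Q_{k+1}\gets Q_k+\alpha_k\{\Delta_k-\eta f(Q_k)\}e_{i_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

For $\gamma=1$, this is RVI Q-learning with a common step-size. Differential
Q-learning and value-based reward centering subtract a scalar $\bar r_k$ that is
updated by $\bar r_{k+1}=\bar r_k+\eta'\alpha_k(\Delta_k-\bar r_k)$. Since
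$\bar r_k-\eta'\one^\top Q_k$ is constant, they coincide with
Algorithm~\ref{alg:centered} for the mean and $\eta=n\eta'$, up to a shift of the
rewards.

With $D=\operatorname{diag}(d)$ for a sampling distribution $d$, the mean update is
\[
  T_{\alpha,D}(Q):=Q+\alpha D\{F(Q)-Q-\eta f(Q)\one\}.
\]
This is also a residual weighting. If $\gamma<1$ and $f$ is the mean, then the
variable $\tilde Q:=Q+\eta f(Q)\one/(1-\gamma)$ is updated by
\begin{equation}\label{eq:weighting}
  \tilde Q\gets\tilde Q+\alpha(D+\delta\one d^\top)\{F(\tilde Q)-\tilde Q\},
  \qquad \delta=\frac{\eta}{n(1-\gamma)}.
\end{equation}
The weighting in~\cite{lee} has the additional term $-dd^\top$. We return to it in
Section~\ref{sec:fixed}.

\begin{definition}
Let $\mathcal A_\alpha$ be the family of all matrices
\[
  I+\alpha D(\gamma P\Pi^\mu-I-\eta\one\nu^\top),
\]
where $\mu$ is a stochastic policy, $\nu$ is a probability vector, and $D$ is
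diagonal with entries in $[d_{\min},d_{\max}]$. For $\chi>0$, we call the recursion
\emph{$\chi$-contractive} if there are a norm and a number $\alpha_0>0$ such that
$\|Ax\|\le(1-\alpha\chi)\|x\|$ for all $x$, all $0<\alpha\le\alpha_0$, and all
$A\in\mathcal A_\alpha$.
\end{definition}

The next lemma connects this family with the algorithm.

\begin{lemma}\label{lem:sls}
For all $Q,Q'$, there is $A\in\mathcal A_\alpha$ with
$T_{\alpha,D}(Q)-T_{\alpha,D}(Q')=A(Q-Q')$. If the recursion is $\chi$-contractive,
then
\begin{equation}\label{eq:fixed}
  F(Q^\circ)-Q^\circ=\eta f(Q^\circ)\one
\end{equation}
has a unique solution. For $\gamma<1$, it satisfies
$Q^\star=Q^\circ+\eta f(Q^\circ)\one/(1-\gamma)$.
\end{lemma}
\begin{proof}
The number $V_Q(s)-V_{Q'}(s)$ lies between the smallest and largest entries of
$(Q-Q')(s,\cdot)$, so it is a convex combination of them. This defines $\mu$.
Likewise, $f(Q)-f(Q')$ lies between the smallest and largest entries of $Q-Q'$,
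which defines $\nu$. The solutions of~\eqref{eq:fixed} are the fixed points of
$T_{\alpha,D}$, so Banach's theorem gives the second claim. The last follows from
$F(Q+c\one)=F(Q)+\gamma c\one$.
\end{proof}

For $\gamma=1$, equation~\eqref{eq:fixed} is the average-reward optimality
equation, and $\eta f(Q^\circ)$ is the optimal average reward.

\section{Gain conditions for contraction and acceleration}

We first reduce the $n$-dimensional error to a center $m$ and a radius $w$. Let
$h(u):=u+\eps|u|$, so that $du\le\bar d\,h(u)$ for all $u\in\R$ and all
$d\in[d_{\min},d_{\max}]$.

\begin{lemma}\label{lem:interval}
Let $\alpha d_{\max}\le1$ and $z\in\R$. Suppose that, for every $i$,
\[
  x_i^+=x_i+\alpha d_i\{z+\zeta_i-(x_i-m)\},\qquad
  |x_i-m|\le w,\qquad|\zeta_i|\le\gamma\tau w,
\]
with $d_i\in[d_{\min},d_{\max}]$. Put $h_\pm:=h(\pm z-\omega w)$. Then
$|x_i^+-m^+|\le w^+$ for every $i$, where
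\[
  m^+:=m+\alpha\bar d\,\frac{h_+-h_-}2,\qquad
  w^+:=w+\alpha\bar d\,\frac{h_++h_-}2 .
\]
Moreover, $|h_+-h_-|/2\le|z|$ and
$(h_++h_-)/2=-\omega w+\eps\max\{|z|,\omega w\}$.
\end{lemma}
\begin{proof}
Since $1-\alpha d_i\ge0$,
\[
  \pm(x_i^+-m)\le(1-\alpha d_i)w+\alpha d_i(\pm z+\gamma\tau w)
  =w+\alpha d_i(\pm z-\omega w)\le w+\alpha\bar d\,h_\pm .
\]
This is the claimed enclosure. The last two statements follow by considering
$|z|\le\omega w$ and $|z|>\omega w$ separately.
\end{proof}

Now suppose that $\omega>0$ and $0<\eta<\eta^\star$, and define
\begin{equation}\label{eq:constants}
\begin{gathered}
  b:=1-\gamma+\eta,\qquad B:=\omega+\max\{\eta-(1-\gamma),0\},\qquad
  \Gamma:=\omega-\eps B,\\
  K:=B/\eps,\qquad \ell:=K-\omega,\qquad c:=b/\ell .
\end{gathered}
\end{equation}
Because $1/\eps-1=2/(\kappa-1)$, the condition $\eta<\eta^\star$ is exactly
$\Gamma>0$. Also $\ell>0$ and $B\ge\gamma(1-\tau)+\eta$. The following inequality
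is the place where the threshold is used.

\begin{lemma}\label{lem:planar}
If $|t|\le1$ and $|y+\ell t|\le B$, then
\[
  \Psi(t,y):=\frac{1+t}2\,h(y-\omega)+\frac{1-t}2\,h(-y-\omega)
  \le-\frac{1-\eps}3\,(\Gamma+\ell t^2).
\]
\end{lemma}
\begin{proof}
Since $\Psi(-t,-y)=\Psi(t,y)$, assume $y\ge0$. With $u:=|t|$, write
\[
  \Theta:=\Gamma+\ell t^2=\omega(1-u^2)+K(u-\eps)(u+\eps)>0 .
\]
Suppose first that $y\le\omega$. Then $\Psi=(1-\eps)(ty-\omega)$ and
$ty\le Bu-\ell u^2$. Hence
\[
  -\Psi\ge(1-\eps)\{\omega(1-u^2)+K(u-\eps)u\}.
\]
The term in braces is at least $\Theta$ if $u\le\eps$, and at least $\Theta/2$ if
$u\ge\eps$.

Suppose next that $y>\omega$, so that $\Psi=y(t+\eps)-\omega(1+\eps t)$. If
$t\ge-\eps$, then $y\le B-\ell t$ and $B=\eps(\ell+\omega)$ give $\Psi\le-\Theta$.
If $t<-\eps$, then $y\ge\ell u-B=K(u-\eps)-\omega u$ gives
\[
  -\Psi\ge K(u-\eps)^2+\omega(1-u^2).
\]
In this last case,
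\[
  (1-\eps)(u^2-\eps^2)=(1+\eps)(u-\eps)^2+2\eps(u-\eps)(1-u)
  \le3(u-\eps)^2+\eps^2(1-u^2).
\]
Since $\eps^2K=\eps B<\omega$, we conclude that
$(1-\eps)\Theta\le3K(u-\eps)^2+2\omega(1-u^2)\le-3\Psi$.
\end{proof}

These two lemmas give a common Lyapunov norm, namely
\[
  \|x\|_c:=\min_{m\in\R}\bigl(\|x-m\one\|_\infty^2+cm^2\bigr)^{1/2}.
\]
It satisfies $\|x\|_c\le\|x\|_\infty\le\sqrt{1+1/c}\,\|x\|_c$ in every dimension.

\begin{theorem}\label{thm:contraction}
Let $\gamma\tau<1$ and $0<\eta<\eta^\star$. Then the recursion is
$\chi$-contractive in the norm $\|\cdot\|_c$, with
\[
  \chi=\frac{d_{\min}}6\min\{\Gamma,b\},\qquad
  \alpha_0=\min\Bigl\{\frac1{d_{\max}},\frac{\chi}{d_{\max}^2J}\Bigr\},\qquad
  J:=4B^2+c(\ell+B)^2 .
\]
In particular, $\rho(\mathcal A_\alpha)\le1-\alpha\chi$ for $0<\alpha\le\alpha_0$.
\end{theorem}
\begin{proof}
Let $x\ne0$, let $m$ attain the minimum in $\|x\|_c$, and put
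$w:=\|x-m\one\|_\infty$. Moving $m$ toward zero increases $w$ by at most the
distance moved, so minimality gives $c|m|\le w$. Hence $w>0$, and $t:=cm/w$ lies in
$[-1,1]$.

Take $A\in\mathcal A_\alpha$. The entries of $P\Pi^\mu x$ lie in $[m-w,m+w]$ and
differ from each other by at most $2\tau w$. They are therefore within $\tau w$ of
a number $m'$ with $|m'-m|\le(1-\tau)w$. Thus $x^+=Ax$ has the form in
Lemma~\ref{lem:interval}, with
\[
  \zeta_i=\gamma\{(P\Pi^\mu x)_i-m'\},\qquad z=\gamma m'-m-\eta\nu^\top x .
\]
We have $|z+bm|\le\gamma|m'-m|+\eta|\nu^\top x-m|\le Bw$ and $bm=\ell tw$. So
$y:=z/w$ satisfies the hypothesis of Lemma~\ref{lem:planar}, and $|y|\le\ell+B$.
The last statements of Lemma~\ref{lem:interval} then give
$|h_+-h_-|/2\le(\ell+B)w$ and $|h_++h_-|/2\le2Bw$. Expanding the squares,
\begin{align*}
  \|Ax\|_c^2&\le(w^+)^2+c(m^+)^2\\
  &\le\|x\|_c^2+2\alpha\bar d\,w^2\Psi(t,y)+\alpha^2\bar d^2Jw^2\\
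  &\le\|x\|_c^2-\tfrac23\alpha d_{\min}(\Gamma w^2+bcm^2)+\alpha\chi w^2,
\end{align*}
where we used $\ell t^2w^2=bcm^2$. The right-hand side is at most
$(1-3\alpha\chi)\|x\|_c^2\le(1-\alpha\chi)^2\|x\|_c^2$.
\end{proof}

A specific gain gives acceleration in all directions.

\begin{corollary}\label{cor:rate}
Let $\gamma\tau<1$ and $\eta=(1-\gamma\tau)/\kappa$. If $\alpha d_{\max}$ is at most
a positive constant that depends only on $\kappa$, then
\[
  \rho(\mathcal A_\alpha)\le1-\frac{\alpha d_{\min}(1-\gamma\tau)}{6\kappa}.
\]
\end{corollary}
\begin{proof}
Here $\omega\le B\le\omega(1+1/\kappa)$, so $\Gamma\ge\omega/\kappa$. Also
$\omega/\kappa\le b\le2\omega$. Hence $\ell/\omega$, $c$, and $J/\omega^2$ are
bounded above and below by positive functions of $\kappa$. Apply
Theorem~\ref{thm:contraction}.
\end{proof}

For comparison, when $\alpha d_{\max}\le1$, the modes of standard Q-learning are
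nonnegative with row sums at least $1-\alpha d_{\max}(1-\gamma)$, so their JSR is at
least this number. For fixed $\tau<1$, the improvement in
Corollary~\ref{cor:rate} is unbounded as $\gamma\to1$.

The condition $\tau<1$ requires mixing in one step. The next theorem replaces it by
the usual unichain condition, at the price of a less explicit range of gains.

\begin{theorem}\label{thm:unichain}
Suppose that every deterministic stationary policy has a single recurrent class.
There is $\eta_0>0$, depending only on $P$ and $\kappa$, such that the recursion is
$\chi$-contractive with $\chi=d_{\min}b/2$ and $\alpha_0=1/(2d_{\max})$ whenever
$b=1-\gamma+\eta\le\eta_0$.
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the finite family of stochastic matrices $I+E(P\Pi^\pi-I)$,
where $\pi$ is deterministic and $E$ is diagonal with entries in
$\{1/(4\kappa),1/2\}$. Each has a positive diagonal. None has two disjoint nonempty
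closed sets, since a closed set $Z$ of pairs gives the nonempty closed set
$\{s:(s,\pi(s))\in Z\}$ of states.

Consider two rows of a product of these matrices. Appending a factor on the right
cannot shrink their supports. If the supports are disjoint, it enlarges at least
one of them, because otherwise both would be closed. Hence any two rows of a
product of $n$ factors overlap. There is therefore $\theta\in(0,1)$ such that all
these products contract $\spn$ by the factor $\theta^n$. The seminorm
\[
  p(x):=\sup_{k\ge0}\ \max_{S_1,\ldots,S_k\in\mathcal S}\theta^{-k}\spn(S_k\cdots S_1x)
\]
satisfies $\spn\le p\le C\spn$ with $C:=\theta^{-n}$. It also satisfies
$p(Sx)\le\theta p(x)$ for every $S$ in the convex hull of $\mathcal S$.

Set $\eta_0:=(1-\theta)/(4\kappa C)$ and $t:=\alpha d_{\max}\le1/2$. If
$b\le\eta_0$, then $\gamma\ge1/2$, and each $A\in\mathcal A_\alpha$ can be written as
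\[
  Ax=(1-2t)x+2tSx-\alpha Dy,\qquad y:=(1-\gamma)x+\eta(\nu^\top x)\one,
\]
with $S$ in that convex hull. Let $m$ be the midrange of $x$ and $w=\spn(x)$. The
entries of $(1-2t)x+2tSx$ are within $w$ of $m$, and those of $y$ are within $bw$ of
$bm$. Thus $|(Ax)_i|\le(1-\alpha d_ib)|m|+(1+tb)w$. Since $\|x\|_\infty=|m|+w$,
\begin{align*}
  \|Ax\|_\infty&\le(1-tb/\kappa)\|x\|_\infty+2tb\,p(x),\\
  p(Ax)&\le\{1-2t(1-\theta)\}p(x)+tCb\|x\|_\infty .
\end{align*}
Because $4\kappa Cb\le1-\theta$, the norm $\|x\|_\infty+p(x)/(2\kappa C)$ contracts
by the factor $1-tb/(2\kappa)=1-\alpha\chi$.
\end{proof}

If $\eta\le\eta_0/2$ and $b>\eta_0$, then $\eta<1-\gamma$, and
Theorem~\ref{thm:contraction} applies with $\tau=1$. So in a unichain MDP, every
gain $\eta\le\eta_0/2$ gives a contraction for all $\gamma\in(0,1]$.

\section{Stochastic centered Q-learning}

The contraction holds simultaneously for all admissible $D$. It therefore transfers
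to the sampled recursion even when the sampling depends on the history.

\begin{theorem}\label{thm:stochastic}
Suppose that Assumption~\ref{ass:sampling} holds and that the recursion is
$\chi$-contractive, for instance by Theorem~\ref{thm:contraction}
or~\ref{thm:unichain}. If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then
$Q_k\to Q^\circ$ almost surely. Moreover, there is a constant $C$ such that, for
every sufficiently small constant step-size $\alpha$,
\[
  \E\|Q_k-Q^\circ\|_\infty^2\le C(1-\alpha\chi/4)^k\|Q_0-Q^\circ\|_\infty^2+C\alpha .
\]
\end{theorem}
\begin{proof}
Scale the contracting norm so that $\|x\|\le\|x\|_2$. Following~\cite{chen}, define
the norm $p$ by
\[
  p(x)^2:=\min_y\Bigl\{\|y\|^2+\frac{\|x-y\|_2^2}{\alpha_0\chi}\Bigr\}.
\]
The Cauchy--Schwarz inequality gives $p(x)\le\|x\|\le\sqrt{1+\alpha_0\chi}\,p(x)$.
Hence $p(Ax)\le(1-\alpha\chi/2)p(x)$ for $\alpha=\alpha_0$ and
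$A\in\mathcal A_{\alpha}$. The same holds for $\alpha<\alpha_0$ by taking a convex
combination with $I$. For a random vector $\xi$ of mean zero, using the minimizer
$y$ of $p(x)$ shows that $\E p(x+\xi)^2\le p(x)^2+\E\|\xi\|_2^2/(\alpha_0\chi)$.

By Lemma~\ref{lem:sls}, the error $x_k:=Q_k-Q^\circ$ satisfies
$x_{k+1}=A_kx_k+\alpha_k\xi_k$. Here $A_k\in\mathcal A_{\alpha_k}$ is determined by
the past $\mathcal F_k$, and $\E[\xi_k\mid\mathcal F_k]=0$. Only one coordinate is
updated, so
\[
  \E[\|\xi_k\|_2^2\mid\mathcal F_k]\le\{\max|r|+(2+\eta)\|Q_k\|_\infty\}^2 .
\]
For $\alpha_k\le\alpha_0$ and a constant $C'$, we obtain
\[
  \E[p(x_{k+1})^2\mid\mathcal F_k]
  \le(1-\alpha_k\chi/2+C'\alpha_k^2)\,p(x_k)^2+C'\alpha_k^2 .
\]
If $\sum_k\alpha_k^2<\infty$, the Robbins--Siegmund theorem~\cite{robbins} shows
that, almost surely, $p(x_k)^2$ converges and $\sum_k\alpha_kp(x_k)^2<\infty$. The
limit is zero when $\sum_k\alpha_k=\infty$. For a constant
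$\alpha\le\min\{\alpha_0,\chi/(4C')\}$, iteration gives
$\E p(x_k)^2\le(1-\alpha\chi/4)^kp(x_0)^2+4C'\alpha/\chi$.
\end{proof}

In the setting of Corollary~\ref{cor:rate} with $\tau<1$, these constants can be
chosen independently of $\gamma$. Indeed, $c$, $\chi$, and $\alpha_0$ are bounded
away from zero, and the contraction gives
$\|Q^\circ\|_c\le d_{\max}\|R\|_\infty/\chi$.

\section{Sharpness of the gain condition}

From now on, $f$ is the mean and all rewards are zero. We parametrize the gain by
\begin{equation}\label{eq:g}
  \eta=(1-\gamma)+(g-1)\omega,
\end{equation}
so that $\eta>\eta^\star$ if and only if $\eps g>1$. Put
$g_1:=\gamma(1-\tau)/\omega\in[0,1]$ and $g_2:=\eta/\omega$. Then $g_1+g_2=g$.

The proof of Theorem~\ref{thm:contraction} indicates the worst case. The feedback
should alternate quickly between its extreme values, and each end of the interval
should be updated often when the feedback pushes it outward. The difficulty is that
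the feedback is a fixed linear function of the iterate. We make it alternate by
transporting both ends of the interval along a path.

\begin{theorem}\label{thm:sharp}
For every $\kappa>1$ and $g>1/\eps$, there is $\omega_0>0$ with the following
property. If $0<1-\gamma\tau\le\omega_0$ and $\eta$ is given by~\eqref{eq:g}, then
there are a one-action MDP with Dobrushin coefficient at most $\tau$, an initial
vector $Q_0$, bounds $d_{\max}=\kappa d_{\min}$, and a constant $C$ such that the
following holds. For all step-sizes with $\alpha_kd_{\max}\le1$ and
$\sum_k\alpha_k=\infty$, some deterministic sequence $d_k$ satisfying
Assumption~\ref{ass:sampling} gives
\[
  \sup_k\|\E Q_k\|_\infty=\infty,\qquad
  \mathbb P\Bigl(\sup_k\|Q_k\|_\infty=\infty\Bigr)\ge1-C\sum_k\alpha_k^2 .
\]
\end{theorem}
\begin{proof}
Constants in $O(\cdot)$ depend only on $\kappa$ and $g$. We first fix a small $L>0$
and put $T:=\ln(1/L)/(1-\eps)$. We then take $\omega_0\le L^2$ sufficiently small in
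terms of $L$.

\emph{Step 1: the MDP.} Define a deterministic transition matrix $P_0$ on the
following states. There is a path of integers $i$ with $-L\le\omega i\le3T$, in which
$i$ moves to $i+1$ and the last state is absorbing. We call $\omega i$ the
\emph{position} of $i$. There are two absorbing states labeled $+$ and $-$, and one
absorbing \emph{twin} for each path state. Finally, there are copies of state $0$,
each with position $0$ and successor $1$. We use so many copies that at least a
fraction $1-L$ of all states have position $0$.

Let $q$ be the path state whose position is closest to $-(1-\eps)L$, and set
$P:=\tau P_0+(1-\tau)\one e_q^\top$. For deterministic $d_k$, the mean $x_k=\E Q_k$
obeys
\begin{equation}\label{eq:mean}
\begin{aligned}
  x_{k+1}(i)&=x_k(i)+\alpha_kd_k(i)\{(1-\omega)(P_0x_k)(i)-x_k(i)+\omega v_k\},\\
  v_k&:=g_1x_k(q)-g_2\one^\top x_k/n .
\end{aligned}
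\end{equation}

\emph{Step 2: the sampling.} Each state receives a \emph{speed} $1\pm\eps$ at each
time, and $d_k(i)$ is $\bar d$ times its speed. Let
$t_k:=\omega\bar d\sum_{l<k}\alpha_l$ and $\delta_k:=t_{k+1}-t_k\le\omega$. Let
$\sigma(t):=(-1)^j$ on $I_j:=[jL,(j+1)L)$, and write $\sigma_k:=\sigma(t_k)$. The
states $\pm$ have speeds $1\pm\eps\sigma_k$. For $j\in\mathbb Z$, define
\[
  s_j(t):=\begin{cases}1-\eps(-1)^j\sigma(t),&t<(j+1)L,\\1-\eps,&t\ge(j+1)L,\end{cases}
  \qquad
  J_j(t):=\Bigl(\int_t^{jL}s_j,\ \int_t^{(j+1)L}s_j\Bigr).
\]
The open interval $J_j(t)$ has length $(1-\eps)L$. As $t$ decreases, it moves to the
right with speed $s_j(t)$. These intervals are disjoint. Indeed, the gap between
$J_j(t)$ and $J_{j+1}(t)$ is zero for $t\ge(j+1)L$, and otherwise it equals
\[
  2\eps\int_t^{(j+1)L}(-1)^j\sigma\ \ge\ 0 .
\]
A state whose position lies in $J_j(t_k)$ receives speed $s_j(t_k)$. All other path
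states and copies receive speed $1-\eps$, and each twin receives the opposite speed
to its path state. Position $0$ always has speed $1-\eps$. Hence the sum of all
speeds is a constant determined by the MDP, and we let $\bar d$ be its reciprocal.

Write $u_k^\pm:=x_k(\pm)$. Initialize $u_0^\pm=\pm1$, set $Q_0(i)=-(-1)^j$ if the
position of $i$ lies in $J_j(0)$, and set all other entries to zero. A \emph{period}
is a maximal set of indices with $t_k\in I_{2j}\cup I_{2j+1}$ for some $j$. To cover
the noise later, we allow~\eqref{eq:mean} to be perturbed once at the end of each
period, by at most $L^2/T$ times the norm of $x$ at the start of that period. Below,
$W$ is the largest value of $\|x_l\|_\infty$ up to the end of the current period.

\emph{Step 3: tracking.} Call $k$ \emph{regular} if $t_k$ is at distance at least
$L^2$ from $L\mathbb Z$. We claim that, for regular $k$,
\begin{equation}\label{eq:tracking}
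  \one^\top x_k/n=u_k^{-\sigma_k}+O(LW),\qquad x_k(q)=u_k^{\sigma_k}+O(LW).
\end{equation}
Let $i_0$ be either a state at position $0$, with $t_k\in I_j$, or the state $q$, with
$t_k\in I_{j+1}$. In both cases its position lies in $J_j(t_k)$, at distance at least
$(1-\eps)L^2-\omega$ from the endpoints. Let $\diamond$ be the sign of $-(-1)^j$, and
put $y_l:=x_l-u_l^\diamond\one$. Apart from the perturbations, \eqref{eq:mean} gives
\begin{align*}
  y_{l+1}(i)={}&\{1-\alpha_ld_l(i)\}y_l(i)+\alpha_ld_l(i)(1-\omega)(P_0y_l)(i)\\
  &+\omega\alpha_l\{d_l(i)-d_l(\diamond)\}(v_l-u_l^\diamond).
\end{align*}
We unroll this identity along a random walk that starts at $i_0$ and runs backward
in $l$. At step $l$, it moves to its successor with probability $\alpha_ld_l(i)$, and
each move kills it with probability $\omega$. We stop it when it leaves $J_j(t_l)$,
when it reaches index $0$, or when $t_k-t_l\ge T$.

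While the walk is in $J_j$, its displacement at step $l$ has mean $\delta_ls_j(t_l)$
and variance at most $2\omega\delta_l$. The sum of the means follows the motion of
$J_j$ up to $O(\omega T/L)$. By Kolmogorov's maximal inequality for martingales, the
walk leaves $J_j$ with probability $O(\omega T/L^4)\le L$. It does not reach the end
of the path before being stopped, since its speed is less than $2$. It survives for
time $T$ with probability at most $e^{-(1-\eps)T}=L$. If it reaches index $0$ inside
$J_j(0)$, its terminal value is $y_0=0$. Thus the expected terminal value is $O(LW)$.

Inside $J_j$, the last term of the identity vanishes unless $t_l\ge(j+1)L$. It
therefore contributes $O(LW)$ in total. The walk meets $O(T/L)$ perturbations, which
also contribute $O(LW)$. Hence $y_k(i_0)=O(LW)$, and~\eqref{eq:tracking} follows.

\emph{Step 4: growth.} Write $u_k^\pm=m_k\pm w_k$ and $X_k:=\|x_k\|_\infty$. Apart from
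the perturbations, \eqref{eq:mean} implies
\begin{equation}\label{eq:mw}
\begin{aligned}
  m_{k+1}&=m_k+\delta_k(v_k-m_k-\eps\sigma_kw_k),\\
  w_{k+1}&=w_k+\delta_k\{\eps\sigma_k(v_k-m_k)-w_k\},\\
  X_{k+1}&\le X_k+\delta_k\{2|v_k|-(1-\eps)X_k\}.
\end{aligned}
\end{equation}
Always $|v_k|\le gX_k$. At regular indices, \eqref{eq:tracking} gives
$v_k=(g_1-g_2)m_k+g\sigma_kw_k+O(LW)$. Within one period, $m_k$ and $w_k$ vary by
$O(LW)$. Moreover, $\sum\delta_k=2L+O(L^2)$ and $\sum\sigma_k\delta_k=O(L^2)$, and the
other indices have total weight $O(L^2)$. If $(m,w,X)$ and $(m',w',X')$ are the values
at the starts of consecutive periods, then
\begin{align*}
  w'&=\{1+2L(\eps g-1)\}w+O(L^2W),\\
  m'&=\{1-2L(1-g_1+g_2)\}m+O(L^2W),\\
  X'&\le\{1-L(1-\eps)\}X+4Lg(|m|+|w|)+O(L^2W).
\end{align*}
Put $C_0:=8g/(1-\eps)$. We show by induction that, at the starts of the periods,
$|m|\le w$, $X\le C_0w$, and $w$ increases. The two inequalities hold initially. If
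the claim holds up to the current period, then $W\le2C_0w$ for small $L$. Since
$1-g_1+g_2\ge0$, we get
\[
  w'\ge\{1+L(\eps g-1)\}w,\qquad
  |m'|\le w+O(L^2w)\le w',\qquad
  X'\le C_0w+O(L^2w)\le C_0w'.
\]
Hence $w$ grows geometrically. Taking zero perturbations proves the first assertion.

\emph{Step 5: noise.} The step-sizes in one period have sum at most
$3L/(\omega\bar d)$. So, within a period, the sampled iterates are at most a constant
multiple of their norm $X$ at its start. At the end of the period, the difference
between the sampled iterate and the recursion~\eqref{eq:mean} restarted from the same
vector is a sum of martingale differences. Its conditional second moment is at most
$C'X^2$ times the sum of $\alpha_k^2$ over the period, where $C'$ does not depend on
the step-sizes. By Chebyshev's inequality and a union bound, all these differences
are admissible perturbations with probability at least $1-C\sum_k\alpha_k^2$. On that
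event, Step 4 applies.
\end{proof}

Theorems~\ref{thm:contraction}, \ref{thm:stochastic}, and~\ref{thm:sharp} together
identify the threshold for the sampled algorithm.

\begin{corollary}\label{cor:threshold}
Call a gain \emph{safe} if Algorithm~\ref{alg:centered} converges almost surely for
every MDP with Dobrushin coefficient at most $\tau$, every sampling scheme in
Assumption~\ref{ass:sampling} with ratio $\kappa$, every $Q_0$, and all step-sizes with
$\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Let $\eta_{\rm c}$ be the infimum
of the unsafe gains. For every $\kappa>1$, one has $\eta_{\rm c}\ge\eta^\star$ whenever
$\gamma\tau<1$, and $\eta_{\rm c}/\eta^\star\to1$ as $\gamma\tau\uparrow1$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorems~\ref{thm:contraction}
and~\ref{thm:stochastic}. Theorem~\ref{thm:sharp}, with $\sum_k\alpha_k^2<1/C$, gives
$\eta_{\rm c}\le\eta^\star+o(\omega)$. Finally, $\eta^\star\ge2\omega/(\kappa-1)$.
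\end{proof}

Under uniform sampling, the correction multiplies the decay rate of the constant mode
by $1+\eta/(1-\gamma)$. For $\tau=1$, this factor equals $2\kappa/(\kappa-1)$ at the
threshold. Thus, as $\gamma\to1$, a gain that must work for all MDPs and all sampling
ratios can at most double the speed of this mode.

The same threshold governs the JSR when $D$ is fixed, because policy switching can
take the place of the changing sampling.

\begin{proposition}\label{prop:jsr}
Fix $\kappa>1$ and $g>1/\eps$, and let $\eta$ be given by~\eqref{eq:g}. For all
sufficiently small $\omega>0$, there are a two-action MDP with Dobrushin coefficient at
most $\tau$ and a fixed $D$ with ratio $\kappa$ such that the matrices
$I+\alpha D(\gamma P\Pi^\pi-I-\eta\one\one^\top/n)$, with $\pi$ deterministic, have JSR
greater than one for every $\alpha>0$.
\end{proposition}
\begin{proof}
Under $P_0$, both actions at the states $\pm$ are self-loops, with sampling weights
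$1+\eps$ and $1-\eps$. At two states $q$ and $q'$, one action leads to $+$ and the other
to $-$. There are $\lceil1/L\rceil$ further states whose actions lead to $q'$. All
remaining weights equal one. Normalizing the weights only rescales $\alpha$. Let
$P=\tau P_0+(1-\tau)\one e_q^\top$. For $\sigma=\pm1$, the policy $\pi_\sigma$ uses the
action of weight $1\pm\eps\sigma$ at the state $\pm$. It moves from $q$ to $\sigma$ and
from $q'$ to $-\sigma$. Its mode is $I+\alpha M_\sigma$, where
\[
  M_\sigma=D(P_0\Pi^{\pi_\sigma}-I)+\omega E_\sigma,\qquad
  E_\sigma=D\{(g_1\one e_q^\top-P_0)\Pi^{\pi_\sigma}-g_2\one\one^\top/n\}.
\]
We use the following standard limit~\cite{campbell}. If $e^{tG}\to Z$ as $t\to\infty$,
then $e^{(L/\omega)(G+\omega E)}\to e^{LZEZ}Z$ as $\omega\downarrow0$, uniformly for
bounded $E$.

Here the projection $Z_\sigma$ has rank two. It reads the values $u^\pm$ of the selected
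actions at the states $\pm$. A vector in its range has the value $u^\pm$ at both actions
of $\pm$, so switching $\sigma$ preserves $(u^+,u^-)$. On this range, the limiting flow is
\[
  \dot u^\pm=(1\pm\eps\sigma)(v-u^\pm),\qquad
  v=g_1u^\sigma-g_2u^{-\sigma}+O(L)(|u^+|+|u^-|).
\]
This is the continuous-time form of the first two lines of~\eqref{eq:mw}. In the
coordinates $(m,w)$, the limit of $e^{LM_{-1}/\omega}e^{LM_1/\omega}$ therefore acts as
\[
  I+2L\operatorname{diag}\{-(1-g_1+g_2),\ \eps g-1\}+O(L^2).
\]
For small $L$, it has an eigenvalue larger than one. So the product has spectral radius
larger than one for small $\omega$.

If the JSR were at most one, then for each $\theta>0$ some induced norm would satisfy
$\|I+\alpha M_\sigma\|\le1+\theta$ for both $\sigma$. This gives
$\|e^{tM_\sigma}\|\le e^{\theta t/\alpha}$. Letting $\theta\downarrow0$ contradicts the
previous paragraph.
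\end{proof}

\section{Fixed sampling and heavy-ball corrected Q-learning}\label{sec:fixed}

We now fix $d$ and consider the recursion of~\cite{lee}, with momentum coefficient
$\beta\ge0$:
\begin{equation}\label{eq:hbcql}
  Q_{k+1}=Q_k+\alpha H\{F(Q_k)-Q_k\}+\beta(Q_k-Q_{k-1}),\qquad
  H:=D+(\delta\one-d)d^\top .
\end{equation}
Its analysis requires the \emph{projected JSR} to be less than one. This is the JSR of
the matrices $I+\alpha H(\gamma P\Pi^\pi-I)$ acting modulo constants.
Lemma~\ref{lem:interval} verifies the requirement for sufficiently balanced sampling.

\begin{proposition}
If $\alpha d_{\max}\le1$, the projected JSR is at most
$1-\alpha(d_{\min}-\gamma\tau d_{\max})$. It is therefore less than one if
$\kappa\gamma\tau<1$.
\end{proposition}
\begin{proof}
Let $m$ be the midrange of $x$, let $w=\spn(x)$, and define $\zeta$ as in the proof of
Theorem~\ref{thm:contraction}. Modulo constants, the update has the form in
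Lemma~\ref{lem:interval} with $z=-d^\top(\zeta-x+m\one)$. Hence $|z|\le(1+\gamma\tau)w$,
and
\[
  w^+\le w-\alpha\bar d\{\omega-\eps(1+\gamma\tau)\}w
  =\{1-\alpha(d_{\min}-\gamma\tau d_{\max})\}w.\qedhere
\]
\end{proof}

To find instabilities, we take one action and a complex number $\lambda$ with
$\operatorname{Re}\lambda>0$. Define
\[
  \psi(\lambda):=\{\lambda I+D(I-\gamma P)\}^{-1}d,\qquad
  \bar\psi(\lambda):=\one^\top\psi(\lambda)/n .
\]
The inverse exists by strict diagonal dominance. The next lemma shows in what sense
$H$ has infinite gain.

\begin{lemma}\label{lem:eigen}
If $\bar\psi(\lambda)=-1/\eta$, then $\lambda$ is an eigenvalue of
$M=D(\gamma P-I-\eta\one\one^\top/n)$. If $\bar\psi(\lambda)=0$, then, for every $\delta$,
it is an eigenvalue of $M=H(\gamma P-I)$ acting modulo constants. In both cases, for every
$\alpha>0$ and $\beta\ge0$, the recursion
$x_{k+1}=x_k+\alpha Mx_k+\beta(x_k-x_{k-1})$ has exponentially growing solutions.
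\end{lemma}
\begin{proof}
We have $D(\gamma P-I)\psi=\lambda\psi-d$, which gives the first claim. If $\bar\psi=0$,
then $\psi$ is not a multiple of $\one$, and summing the coordinates gives
$d^\top(\gamma P-I)\psi=-1$. Hence $H(\gamma P-I)\psi=\lambda\psi-\delta\one$. Since $\one$
is an eigenvector of $H(\gamma P-I)$, the second claim follows.

The eigenvalue $\lambda$ gives characteristic roots with $z_1z_2=\beta$ and
$z_1+z_2=1+\beta+\alpha\lambda$. If both had modulus at most one, then
$\operatorname{Re}(z_1+z_2)\le1+|z_1z_2|=1+\beta$. This contradicts
$\operatorname{Re}\lambda>0$.
\end{proof}

\begin{theorem}\label{thm:fixed}
In each case below, there are an irreducible one-action MDP and a fixed sampling
distribution with ratio $\kappa$ for which the stated mean recursion has exponentially
growing solutions, for every step-size $\alpha>0$ and every momentum $\beta\ge0$.
\begin{enumerate}[label=(\roman*)]
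\item The recursion is~\eqref{eq:hbcql}, with any $\delta>0$. Here $\gamma<1$ and
$1+C\sqrt{1-\gamma}\le\kappa\le2$, where $C$ is an absolute constant. The projected JSR
also exceeds one.
\item The recursion is centered Q-learning with $\gamma=1$ and any gain $\eta\ge\eta_1$.
Here $\eta_1>0$ and $\kappa\in(1,2]$ are arbitrary.
\item The recursion is centered Q-learning with $\eta=g(1-\gamma)$ and $\gamma<1$
sufficiently close to one. Here $\kappa>1$ and
\[
  g>g_\kappa:=\min_{0<\theta<\pi}\frac{\theta+\pi/(\kappa-1)}{\sin\theta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take a directed cycle that starts at state $0$. It consists of $N_1$ states of sampling
weight $1$, then $N_2$ states of weight $\kappa$, and then $N_3$ states of weight $1$.
Normalizing the weights only rescales $\lambda$, so we use them as they are. Solving
$(\lambda+d_i)\psi_i=d_i(1+\gamma\psi_{i+1})$ around the cycle gives
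\begin{equation}\label{eq:psi}
  \psi_0=u+(v-u)\frac{A_1(1-A_2)}{1-A_1A_2A_3},\qquad
  u:=\frac1{\lambda+1-\gamma},\quad v:=\frac{\kappa}{\lambda+\kappa(1-\gamma)},
\end{equation}
where $A_j:=\{\gamma/(1+\lambda)\}^{N_j}$ for $j=1,3$ and
$A_2:=\{\gamma\kappa/(\kappa+\lambda)\}^{N_2}$. Now replace state $0$ by many copies of
weight $1$, entered with equal probabilities. This leaves the values of $\psi$ unchanged.
As the number of copies grows, $\bar\psi\to\psi_0$ locally uniformly in
$\operatorname{Re}\lambda>0$. It remains to find the roots required by
Lemma~\ref{lem:eigen}.

For (i) and (ii), let $N_1=N$, $N_2=\lfloor\kappa N\rfloor$, $N_3=0$, and $\lambda=z/N$.
In (i), take $N=\lceil(1-\gamma)^{-1/2}\rceil$ and interpret $1/\eta$ as zero. Uniformly for
$\kappa\in[1,2]$ and $|z-\mathrm i\pi|\le2$, both $A_1$ and $A_2$ equal $e^{-z}+O(1/N)$,
while $\lambda u=1+O(1/N)$ and $\lambda v=\kappa+O(1/N)$. Therefore
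\[
  \lambda(1-A_1A_2)\Bigl(\psi_0+\frac1\eta\Bigr)
  =(1-e^{-z})(1+\kappa e^{-z})+O\Bigl(\frac{1+1/\eta}N\Bigr).
\]
The main term vanishes at $z_0=\ln\kappa+\mathrm i\pi$. The disk
$|z-z_0|\le(\ln\kappa)/2$ lies in the open right half-plane, where $|A_1A_2|<1$. On its
boundary, the main term has modulus at least an absolute constant times $\ln\kappa$. This
exceeds the error in (i) if $C$ is large, and in (ii), for all $\eta\ge\eta_1$, if $N$ is
large. With sufficiently many copies, Rouch\'e's theorem gives a root of $\bar\psi+1/\eta$
in the disk.

For (iii), let $\theta$ attain the minimum, and put $\omega=1-\gamma$ and $N=\omega^{-2/3}$.
Take $N_1=N_3=\lfloor(\pi-\theta)N\rfloor$, $N_2=\lfloor2\kappa\theta N\rfloor$, and
\[
  \lambda=\frac{2\pi\mathrm i}{2N_1+N_2/\kappa}+\omega z,\qquad\operatorname{Re}z>0 .
\]
As $\omega\downarrow0$, we have $\omega N\to0$ and $1/N=o(\omega N)$. Expanding the
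logarithms of the $A_j$ gives, locally uniformly in $z$,
\[
  A_1(1-A_2)\to-2\mathrm i\sin\theta,\qquad
  1-A_1A_2A_3\sim2\omega N\{\pi+(\kappa-1)\theta+\pi z\}.
\]
Also $v-u\sim-\mathrm i(\kappa-1)N$ and $\omega u\to0$. By~\eqref{eq:psi},
\[
  1+\eta\psi_0\to1-\frac{g(\kappa-1)\sin\theta}{\pi+(\kappa-1)\theta+\pi z}.
\]
The limit has a positive real zero because $g>g_\kappa$. Hurwitz's theorem, applied first
in $\omega$ and then in the number of copies, completes the proof.
\end{proof}

Taking $\theta=\pi/2$ shows that $g_\kappa\le\frac\pi2\cdot\frac{\kappa+1}{\kappa-1}$. Thus,
for $\tau=1$, fixed sampling changes the asymptotic threshold by a factor of at most $\pi/2$.
Also $g_\kappa\to1$ as $\kappa\to\infty$, so the limit of a twofold speed-up already holds
for fixed sampling. Part (ii) shows that, in the average-reward case, no fixed gain tolerates
even a slight imbalance on all irreducible chains.

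\section{Conclusion}

This paper identified $\eta^\star=(1-\gamma)+2(1-\gamma\tau)/(\kappa-1)$ as the critical gain
for rank-one corrected Q-learning without local clocks. Below it, the algorithm converges,
and under mixing its rate can be made independent of the horizon. Slightly above it, the
algorithm can diverge. Restoring a common eigenvector by the weighting
in~\eqref{eq:hbcql} does not avoid the instability, whereas the simpler
weighting~\eqref{eq:weighting} is stable for every gain below the threshold. The sharpness
results are asymptotic in $\gamma\tau\to1$. The exact threshold for the nonlinear recursion
under a fixed sampling distribution remains open, and sampling along a single trajectory is
not treated here.

\end{document}
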